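# Repair Overhead and Wiretap Secrecy Have Comparable Gaps to Optimality, Even for Nonlinear Schemes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We compare *i)* the repair of one node of a linear maximum-distance separable (MDS) code from all surviving nodes, amortized over many stripes, and *ii)* secrecy in multiple-access compound wiretap channels built from that code. Papailiopoulos and Dimakis proved an equivalence between these problems for optimal codes, linear schemes and a common field. We allow arbitrary schemes and non-optimal codes. For every linear $(n,k)$ MDS code over a finite field with $k,n-k\ge2$, the gap from the repair overhead to the cut-set bound and the gap from the secrecy objective to its outer bound agree within a factor polynomial in $n$. The factor is independent of the field, the subpacketization and the coding matrices. This holds for the mutual information objective of the original channel, and for the sum secrecy capacity of a second channel that we construct. For real algebraic coefficients, the same comparison connects the Gaussian channels at high SNR to repair over large finite fields. The main tool is a Fourier duality for the entropies of approximate subgroups.

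## I. INTRODUCTION

Interference alignment reduces the traffic needed to rebuild a failed storage node [2]–[4]. It also limits what an eavesdropper learns from a wireless transmission [7]–[9]. Papailiopoulos and Dimakis [1] connected these two uses by reading coding matrices as channel matrices and repair matrices as beamformers. Both problems then become rank minimizations. Their main theorems show that the two minimizations coincide when the code meets the cut-set bound of [2], or when the $L$-user channel reaches $(L-1)/L$ secure degrees of freedom (S-DoF) by beamforming. They also compare the rank objectives of other codes. The passage between finite fields and the reals is assumed in [1, footnote 2].

Ranks do not give the limits of either problem. Linear repair is described by dual codewords [5], but Con and Tamo [6] found nonlinear schemes over prime fields that beat every linear one. The degrees of freedom of a fixed Gaussian channel depend on the arithmetic of its gains, through entropies of sums [10], [11]. Moreover, Xie and Ulukus [9] showed that cooperative jamming reaches $\frac{L(L-1)}{L(L-1)+1}>\frac{L-1}{L}$ S-DoF on almost every single-antenna channel with one eavesdropper. A nonlinear repair function has no matrix to reuse as a beamformer, so the mapping of strategies in [1] does not apply to it. We know of no earlier equivalence that covers such schemes.

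**Our contributions**: We consider linear MDS codes with $k,n-k\ge2$, repaired from all $n-1$ survivors over arbitrarily many stripes.

*i)* Over every finite field, the gap of the best repair scheme and the gap of the best independent channel inputs agree within a factor polynomial in $n$ (Theorem 1). The channel and the objective are those of [1], with arbitrary inputs allowed.

*ii)* We map the code to a second multiple-access compound wiretap channel. There the comparison holds for the sum secrecy capacity itself, with cooperative jamming and all other stochastic encoders allowed (Theorem 1).

*iii)* For real algebraic coefficients, the high-SNR values of both Gaussian channels are the limits of their finite-field values (Theorem 2). For these codes, no assumption about changing fields is needed.

*iv)* In characteristic $p$, schemes that are linear over $\mathbb F_p$ enlarge the gaps of *i)* by at most $p^3$ times a polynomial in $n$ (Theorem 3). Some dependence on $p$ is necessary.

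These statements give an exact equivalence at zero gap and a proportional one near it. We do not claim equality of the gaps, and we do not optimize the polynomial.

Several ingredients are borrowed. Repair by translates of a set with few differences appears in [6], for arithmetic progressions. The additive energy of large spectra and their role as approximate annihilators are familiar in additive combinatorics [16]–[18]. We pass from entropies to sets using [14], and Theorem 3 uses the polynomial Freiman–Ruzsa theorem [15]. The quantization and digit arguments for Gaussian channels adapt ideas from [10]–[12].

## II. REPAIR WITH ARBITRARY FUNCTIONS

In this section, we define the repair overhead without assuming linear repair. Logarithms are binary. Let $k\ge2$, $L=n-k\ge2$ and
$$\tau=\frac{L-1}{L}.$$

A code over $\mathbb F_q$ stores file pieces $c_1,\dots,c_k\in\mathbb F_q^m$ and parities
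$$c_{k+l}=\sum_{u=1}^k\big(\mathbf A_u^{(l)}\big)^Tc_u,\qquad l=1,\dots,L. \tag{1}$$
It is MDS if any $k$ nodes determine the file. Then every $\mathbf A_u^{(l)}$ is invertible, and for a uniform file any $k$ nodes are independent and uniform. Any node can be made the first systematic node, so we let node 1 fail. Nodes $2,\dots,n$ are the *helpers*.

With $t$ independent stripes, each node holds an element of $G=\mathbb F_q^{mt}$, that is, $N=mt\log q$ bits. Matrices act on each stripe separately. Write $c=(c_2,\dots,c_n)$, which determines $c_1$. Let $\mathcal C\subseteq G^{n-1}$ be the space of all such $c$, and put
$$\mathcal C_j=\{c\in\mathcal C: c_j=0\},\qquad j=1,\dots,n.$$
Thus $\log|\mathcal C|=kN$ and $\log|\mathcal C_j|=(k-1)N$.

In a repair scheme, helper $j$ sends an arbitrary function of $c_j$ with values in a set $\mathcal W_j$, and the newcomer estimates $c_1$. The overhead is $\sum_j\log|\mathcal W_j|/N$. Let $\delta_0$ be its infimum over all $t$ and all schemes that never err. Let $\delta$ be the infimum of overheads achievable as $t\to\infty$ with vanishing error probability for a uniform file. Clearly $\delta\le\delta_0$.

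We call $W=(W_2,\dots,W_n)$ a *local observation* of the uniform codeword if each finite-valued $W_j$ is generated from $c_j$ and independent private randomness. For such $W$, put
$$\beta_j=I(c_j;W_j),\qquad e=H(c_1|W).$$
We need the following form of the cut-set bound [2].

*Lemma 1:* For every local observation and every set $U$ of at most $k-1$ helpers,
$$N-e+I(c;W\,|\,c_1,c_U)\le\sum_{j\notin U}\beta_j, \tag{2}$$
where the sum runs over helpers. In particular, $\delta\ge\frac{n-1}{L}$.

## III. TWO MULTIPLE-ACCESS COMPOUND WIRETAP CHANNELS

In this section, we attach two channels to the code. Both are noiseless channels over $\mathbb F_q$ for now. Their Gaussian versions appear in Section IV-B.

The *direct channel* is that of [1]. It has $L$ users with inputs $X_l$, and outputs
$$Z_u=\sum_{l=1}^L\mathbf A_u^{(l)}X_l,\qquad u=1,\dots,k. \tag{3}$$
The receiver observes $Z_1$, and $k-1$ separate eavesdroppers observe $Z_2,\dots,Z_k$. Every channel (3) whose square block submatrices are all invertible comes from an MDS code. Define
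$$\eta=\sup\frac1N\Big[I(X;Z_1)-\max_{u\ge2}I(X;Z_u)\Big], \tag{4}$$
over all $t$ and all independent $G$-valued $X_1,\dots,X_L$. Here $I(X;Z_u)=H(Z_u)$. For inputs uniform on subspaces, the bracket is proportional to the rank difference in [1, (11)].

We do not claim that $\eta$ is the secrecy capacity of (3), since (4) does not account for jamming that the receiver leaves undecoded. To obtain a statement about capacity, we introduce the *syndrome channel*.

For $j=1,\dots,n$, choose an $Lm\times(n-1)m$ matrix $\Pi_j$ whose kernel, on one stripe, is $\mathcal C_j$. There are $n$ users. In each channel use, user 1 sends $D_0,D_1\in\mathbb F_q^{Lm}$, and user $j\ge2$ sends $K_j\in\mathbb F_q^m$. With $K=(K_2,\dots,K_n)$, the receiver and the $n-1$ eavesdroppers observe
$$Y=(D_0+\Pi_1K,\;D_1),\qquad E_j=D_1+\Pi_jK,\quad j=2,\dots,n. \tag{5}$$

Each user has an independent uniform message and an arbitrary encoder with private randomness. Over $t$ uses, the receiver must decode the tuple $M$ of all messages with vanishing error, and $I(M;E_j)/t\to0$ is required for every $j$. Let $\sigma$ be the sum secrecy capacity divided by $m\log q$.

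A *noise* is a vector $K$ of $n-1$ independent $G$-valued variables, independent of the codeword.

*Lemma 2:* We have $\eta\le\tau$ and $\sigma=L+\theta\le L+\tau$, where
$$\theta=\sup_{t,K}\frac1N\Big[\min_{j\ge2}H(c_j\,|\,c+K)-H(c_1\,|\,c+K)\Big] \tag{6}$$
and $K$ ranges over noises.

## IV. CONNECTING THE PROBLEMS

### A. Equivalence over Finite Fields

By Lemmas 1 and 2, the following four gaps are nonnegative:
$$g_1=\delta-\frac{n-1}{L},\qquad g_2=\delta_0-\frac{n-1}{L},\qquad g_3=\tau-\eta,\qquad g_4=L+\tau-\sigma .$$

*Theorem 1:* There is an absolute constant $C$ such that, for every MDS code (1) with $k,L\ge2$, over any finite field and with any subpacketization,
$$g_a\le n^C g_b\qquad\text{for all }a,b\in\{1,2,3,4\}.$$

*Corollary 1:* For such a code, the following are equivalent:

1. Repair with vanishing error approaches the cut-set bound.
2. Repair with zero error approaches the cut-set bound.
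3. The direct channel has $\eta=\frac{L-1}{L}$.
4. The syndrome channel has normalized sum secrecy capacity $L+\frac{L-1}{L}$.

### B. Equivalence with Gaussian Channels

Let $\omega$ be a real algebraic integer and $\mathcal O=\mathbb Z[\omega]$. Suppose that (1) is MDS over $\mathbb R$ and has entries in $\mathcal O$. After clearing denominators, this covers every MDS code with real algebraic entries. Choose the $\Pi_j$ over $\mathcal O$ as well.

For all but finitely many maximal ideals $\mathfrak p$, reduction modulo $\mathfrak p$ preserves the finitely many ranks involved. It therefore gives an MDS code and its two channels over $\mathbb F_q=\mathcal O/\mathfrak p$. Denote their parameters by $\delta(\mathfrak p),\delta_0(\mathfrak p),\eta(\mathfrak p),\sigma(\mathfrak p)$. For integer matrices, this is reduction modulo a prime.

Now read (3) and (5) over $\mathbb R$. Add independent standard Gaussian noise at each receive antenna, and allow average power $P$ at each transmit antenna. Define $\eta(P)$ and $\sigma(P)$ as before, with $\frac12\log P$ in place of $\log q$.

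*Theorem 2:* For such a code with $k,L\ge2$, the following limits exist and satisfy
$$\eta_\infty:=\lim_{P\to\infty}\eta(P)=\lim_{q\to\infty}\eta(\mathfrak p),\qquad \sigma_\infty:=\lim_{P\to\infty}\sigma(P)=\lim_{q\to\infty}\sigma(\mathfrak p).$$
Consequently, if $g$ is either $\tau-\eta_\infty$ or $L+\tau-\sigma_\infty$, then
$$n^{-C}g\le\liminf_{q\to\infty}\delta(\mathfrak p)-\frac{n-1}{L}\le\limsup_{q\to\infty}\delta_0(\mathfrak p)-\frac{n-1}{L}\le n^Cg .$$

*Corollary 2:* The finite-field reductions of such a code approach the cut-set bound as $q\to\infty$ if and only if $\eta_\infty=\frac{L-1}{L}$. This holds if and only if the Gaussian syndrome channel has normalized sum S-DoF $L+\frac{L-1}{L}$.

### C. Performance Bounds for Linear Schemes

Let $p$ be the characteristic of $\mathbb F_q$. Let $\delta_{\rm lin}$ be $\delta_0$ restricted to $\mathbb F_p$-linear helper functions. Let $\eta_{\rm lin}$ be (4) restricted to inputs uniform on $\mathbb F_p$-subspaces. These are rank problems like those of [1], over the prime field and with any number of stripes.

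*Theorem 3:* There is an absolute constant $C'$ such that, under the hypotheses of Theorem 1,
$$\max\Big\{\delta_{\rm lin}-\frac{n-1}{L},\ \tau-\eta_{\rm lin}\Big\}\le n^{C'}p^3\min_a g_a .$$

*Example 1:* Take $k=2$, $m=1$, $\mathbf A_1^{(l)}=a^{l-1}$ and $\mathbf A_2^{(l)}=1$, where $a\ge2$ is an integer. This code is MDS over a prime field with $a^L\le p\le2a^L$. For inputs uniform on subspaces, $Z_1$ and $Z_2$ are uniform on the same subspace, so $\eta_{\rm lin}=0$. Inputs uniform on $\{0,\dots,a-1\}$ give $H(Z_1)=L\log a$ and $H(Z_2)\le\log(La)$.

Hence $\eta\to\tau$ as $a\to\infty$, and Theorem 1 gives $\delta_0\to\frac{n-1}{L}$. This is an instance of the phenomenon discovered in [6]. It shows that the factor in Theorem 3 must depend on $p$, and that Theorem 1 covers cases that the rank objective misses entirely.

### D. Mapping the Strategies

A linear helper message determines $c_j$ up to a subspace, and the corresponding beamforming space is the annihilator of that subspace. We show that both halves of this description survive approximately for nonlinear schemes.

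For independent copies of $X$ and $X'$, the entropic Ruzsa distance is
$$d(X;X')=H(X-X')-\tfrac12H(X)-\tfrac12H(X').$$
A variable with small $d(X;X)$ plays the role of a subspace. Call a noise $K$ *$\Delta$-balanced* if, for all helpers $j$,
$$|H(K_j)-\tau N|\le\Delta,\qquad d(K_j;K_j)\le\Delta,\qquad H(c_1\,|\,c+K)\le\Delta .$$
From now on, except in the proof of Theorem 2, constants in $O(\cdot)$ are bounded by an absolute power of $n$.

*Lemma 3:* Suppose that a local observation has $e\le\Delta$ and $\beta_j\le N/L+\Delta$ for all $j$. Then $H(c_j|W)\ge\tau N-O(\Delta)$ for every helper $j$, and an $O(\Delta)$-balanced noise exists.

The next lemma replaces the annihilator. Orthogonal complements refer to the usual dot product.

*Lemma 4:* Let $r\le n$ and $\Delta\ge1$. Let $X_1,\dots,X_r$ be independent and $G$-valued, with $d(X_j;X_j)\le\Delta$. There are independent $G$-valued $X_1^*,\dots,X_r^*$ with
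$$d(X_j^*;X_j^*)=O(\Delta),\qquad H(X_j^*)=N-H(X_j)+O(\Delta),$$
such that, simultaneously for all subspaces $V\subseteq G^r$,
$$H(X^*\bmod V^\perp)=H(X\bmod V)-H(X)+\log|V|+O(\Delta). \tag{7}$$

## V. CONCLUSIONS

The connection between repair and secrecy extends beyond rank minimization. For linear MDS codes over finite fields, the gaps to optimality of arbitrary schemes agree within a factor polynomial in the code length. For real algebraic coefficients, the comparison also connects finite-field storage to Gaussian channels. We leave open the best factor, the case of transcendental gains, and the secrecy capacity of the direct channel with cooperative jamming.

## APPENDIX

**Tools**: Variables and sets below lie in finite abelian groups, $\pi$ is a homomorphism, and $U_B$ is uniform on $B$. We use the following published results.

* (T1) The distance $d$ satisfies the triangle inequality, and $|H(\pi X)-H(\pi X')|\le2d(X;X')$. For independent variables, $0\le H(X-X')-H(X)\le2d(X;X')$ [14].
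* (T2) For independent variables, $H(X+X'+X'')\le H(X+X')+H(X'+X'')-H(X')$ [19].
* (T3) For every $X$ there is a nonempty set $B$ with $d(U_B;X)\le6d(X;X)+1$ and $\log(|B-B|/|B|)\le12d(X;X)+2$ [14, Prop. 1.2].
* (T4) (Plünnecke–Ruzsa) If $|B-B|\le\kappa|B|$, then $|B+B-B-B|\le\kappa^4|B|$ [16].
* (T5) (Balog–Szemerédi–Gowers) If $y_1+y_2=y_3+y_4$ has at least $|S|^3/\kappa$ solutions in $S$, where $\kappa\ge2$, then some $S'\subseteq S$ has $|S'|\ge\kappa^{-O(1)}|S|$ and $|S'-S'|\le\kappa^{O(1)}|S'|$, with absolute constants [16].

We also use the elementary inequality
$$|\pi(B')|\cdot\max_y|B\cap\pi^{-1}(y)|\le|B'-B| . \tag{8}$$
To see it, choose one preimage $b'\in B'$ of each element of $\pi(B')$. The sets $b'-(B\cap\pi^{-1}(y))$ are then disjoint.

Let $X_1,\dots,X_r$ be as in Lemma 4. Apply (T3) to each, and let $B=\prod_jB_j$. Then $|B-B|\le2^{O(\Delta)}|B|$. By (8), $H(\pi U_B)$ is within $O(\Delta)$ of $\log|\pi(B)|$. Since $d$ adds over independent coordinates, (T1) gives
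$$H(\pi X)=\log|\pi(B)|+O(\Delta)\quad\text{for every }\pi. \tag{9}$$

**Proof of Lemma 1**: Since $c_1$ is independent of $c_U$, we have $N-e\le I(c_1;W|c_U)$. The left side of (2) is therefore at most $I(c;W|c_U)$. Let $T$ be the set of helpers outside $U$. By locality,
$$I(c;W|c_U)=I(c;W_T|c_U)\le\sum_{j\in T}\big[H(W_j)-H(W_j|c_j)\big],$$
which proves (2). In particular, any $L$ of the $\beta_j$ sum to at least $N-e$. Averaging over these sets and applying Fano's inequality gives the bound on $\delta$. $\square$

**Proof of Lemma 2**: Put $h=\max_{u\ge2}H(Z_u)$. Each $H(X_l)$ is at most $h$, so $H(Z_1)-h\le\min(N,Lh)-h\le\tau N$. Thus $\eta\le\tau$.

For a noise $K$ and $1\le j\le n$,
$$H(c+K)=kN+H(K\bmod\mathcal C),\qquad H(c+K\,|\,c_j)=(k-1)N+H(K\bmod\mathcal C_j).$$
Hence
$$H(c_j\,|\,c+K)=H(K\bmod\mathcal C_j)-H(K\bmod\mathcal C). \tag{10}$$
The bracket in (6) therefore equals $\min_{j\ge2}H(\Pi_jK)-H(\Pi_1K)$.

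*Achievability.* A finite memoryless compound wiretap channel with input $D$ supports the secrecy rate $I(D;Y)-\max_jI(D;E_j)$ [13]. Treat $t$ uses as one letter. Let users $2,\dots,n$ send fresh copies of $K$, and take $D=(D_0,D_1)$ uniform. Then
$$I(D;Y)=2LN-H(\Pi_1K),\qquad I(D;E_j)=LN-H(\Pi_jK).$$
This gives $\sigma\ge L+\theta$.

*Converse.* As in [9], we weigh the protection that jamming provides against the space it occupies. Consider any encoders of length $t$, and write $M=(M_1,M')$. The pair $(M_1,D)$ is independent of $(M',K)$, so
$$I(M;D_1)=I(M_1;D_1|M')\le I(M_1;E_j|M')+H(D_1|E_j,M')\le I(M;E_j)+H(\Pi_jK|M'),$$
$$I(M;D_0+\Pi_1K\,|\,D_1)\le LN-H(\Pi_1K|M').$$
Adding these,
$$I(M;Y)-\max_jI(M;E_j)\le LN+\min_{j\ge2}\big[H(\Pi_jK|M')-H(\Pi_1K|M')\big]\le(L+\theta)N. \tag{11}$$
For the last step, note that the $K_j$ are independent given each value of $M'$. Concatenate independent blocks with these conditional laws, in proportions tending to the law of $M'$, and apply (6). Fano's inequality and the secrecy condition now give $\sigma\le L+\theta$.

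*Outer bound.* Take $W=c+K$ and $\beta=\max_j\beta_j$. We have $H(c_j|W)\le N-\beta_j$, and (2) gives $L\beta\ge N-e$. Hence
$$\min_{j\ge2}H(c_j|W)-e\le N-\beta-e\le\tau(N-e), \tag{12}$$
so $\theta\le\tau$. $\square$

**Proof of Lemma 3**: Any $L$ of the $\beta_j$ sum to at least $N-\Delta$. Thus $\beta_j\ge N/L-L\Delta$, and
$$H(c_j|W_j)=\tau N+O(\Delta). \tag{13}$$

Fix distinct helpers $i,j$ and a set $U$ of $k-2$ other helpers. There are $L+1$ helpers outside $U$, so (2) gives $I(c;W|c_1,c_U)\le N/L+O(\Delta)$. Since $c_j$ is independent of $(c_1,c_U)$,
$$H(c_j\,|\,W,c_1,c_U)\ge\tau N-O(\Delta). \tag{14}$$
This proves the first claim.

By the MDS property, $c_i=Qc_j+y$, where $Q$ is invertible and $y$ is a function of $(c_1,c_U)$. The pairs $(c_i,W_i)$ and $(c_j,W_j)$ are independent, because $k\ge2$. By (13) and (14),
$$H(y|W_i,W_j)=H(c_i|W_i)+H(c_j|W_j)-H(c_j|W_i,W_j,y)\le\tau N+O(\Delta).$$
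Together with (13), this says that
$$\mathbb E_{w,w'}\;d\big((c_i|W_i=w);(Qc_j|W_j=w')\big)=O(\Delta).$$
Choose $w'$ for which the average over $w$ is $O(\Delta)$, and give $-K_i$ the law of $(Qc_j|W_j=w')$. Do this for every $i$, with the $K_i$ independent of each other and of $(c,W)$.

By (T1) and (13), we have $d(K_i;K_i)=O(\Delta)$ and $H(K_i)=\tau N+O(\Delta)$. The variable $c_i+K_i$ is uniform, and is independent of $W_i$ given $c_i$. So (T1) also gives
$$I(c_i;W_i\,|\,c_i+K_i)=H(c_i+K_i|W_i)-H(c_i|W_i)=O(\Delta).$$
Finally, by locality,
$$H(c_1|c+K)\le e+I(c;W|c+K)\le\Delta+\sum_iI(c_i;W_i|c_i+K_i)=O(\Delta).\qquad\square$$

**Proof of Lemma 4**: Take the sets $B_j$ from (9), with $|B_j-B_j|\le\kappa|B_j|$ for $\kappa=2^{12\Delta+2}$. Let $\chi(x,y)=\psi(x\cdot y)$, where $\psi$ is a nontrivial additive character of $\mathbb F_q$.

*Step 1: the dual sets.* Fix $j$ and put $f(y)=\mathbb E_{x\in B_j}\chi(x,y)$. Parseval's identity and the Cauchy–Schwarz inequality give
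$$\sum_y|f(y)|^2=\frac{|G|}{|B_j|},\qquad \sum_y|f(y)|^4\ge\frac{|G|}{|B_j-B_j|}\ge\frac{|G|}{\kappa|B_j|}.$$
Let $\alpha=(2\kappa)^{-1/2}$ and $S=\{y:|f(y)|\ge\alpha\}$. Points outside $S$ contribute at most $|G|/(2\kappa|B_j|)$ to the fourth moment. Since $|f|\le1$, the two moments give
$$\frac{|G|}{2\kappa|B_j|}\le|S|\le\frac{2\kappa|G|}{|B_j|}.$$

For $y\in S$, choose $w(y)$ of modulus one with $w(y)f(y)=|f(y)|$. The function $F(x)=\sum_{y\in S}w(y)\chi(x,y)$ has mean at least $\alpha|S|$ on $B_j$. The number of solutions of $y_1+y_2=y_3+y_4$ in $S$ is therefore at least
$$\frac1{|G|}\sum_x|F(x)|^4\ge\frac{|B_j|\alpha^4|S|^4}{|G|}\ge\frac{|S|^3}{8\kappa^3}.$$
By (T5), there is $B_j^*\subseteq S$ with
$$\log|B_j^*|=N-\log|B_j|+O(\Delta),\qquad |B_j^*-B_j^*|\le2^{O(\Delta)}|B_j^*|. \tag{15}$$
Let $X_j^*$ be uniform on $B_j^*$. It has the required entropy and self-distance.

The function $x\mapsto\mathbb E_{y\in B_j^*}w(y)\chi(x,y)$ has modulus at most one and mean at least $\alpha$ on $B_j$. So its modulus is at least $\alpha/2$ on a set $B_j'\subseteq B_j$ with $|B_j'|\ge\alpha|B_j|/2$.

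*Step 2: counting in cosets.* Let $B,B',B^*\subseteq G^r$ be the product sets, and extend $\chi$ and the weights $w$ multiplicatively. Then
$$\big|\mathbb E_{x\in B}\chi(x,y)\big|\ge\alpha^r\ \ (y\in B^*),\qquad \big|\mathbb E_{y\in B^*}w(y)\chi(x,y)\big|\ge(\alpha/2)^r\ \ (x\in B'). \tag{16}$$
Write $\mu(T,V)$ for the largest intersection of a set $T$ with a coset of $V$. For any weights $v$ of modulus one and any $y_0$, orthogonality of characters gives
$$\sum_{y\in y_0+V^\perp}\big|\mathbb E_{x\in T}v(x)\chi(x,y)\big|^2=\frac{|V^\perp|}{|T|^2}\sum_{J\in G^r/V}\Big|\sum_{x\in T\cap J}v(x)\chi(x,y_0)\Big|^2\le\frac{|V^\perp|\,\mu(T,V)}{|T|}.$$
Apply this to $(B,V)$ and to $(B^*,V^\perp)$. Bound the left sides from below by (16), and the right sides from above by (8). We obtain
$$\mu(B^*,V^\perp)\le2^{O(\Delta)}\frac{|V^\perp|}{|B\bmod V|},\qquad \mu(B',V)\le2^{O(\Delta)}\frac{|V|}{|B^*\bmod V^\perp|}.$$
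Now use
$$|B^*\bmod V^\perp|\ge\frac{|B^*|}{\mu(B^*,V^\perp)},\qquad |B\bmod V|\ge\frac{|B'|}{\mu(B',V)}.$$
With (15) and $|V||V^\perp|=|G|^r$, these give, respectively, the lower and upper bounds in
$$\log|B^*\bmod V^\perp|=\log|B\bmod V|-\log|B|+\log|V|+O(\Delta).$$
Applying (9) to $X$ and (8) to $B^*$ turns this into (7). $\square$

**Proof of Theorem 1**: Let $\gamma$ be the infimum of $\Delta/N$ over all $t$ and all $\Delta>0$ for which a $\Delta$-balanced noise exists. We compare each gap with $\gamma$. Taking independent copies of a noise, or of channel inputs, multiplies $N$ and all entropies by the same integer. So we may assume $\Delta\ge\log(N+1)+\log q\ge1$ without changing $\Delta/N$.

*Step 1: $\gamma=O(g_1)$.* Let $\varepsilon>g_1$. By Fano's inequality, the messages of some repair scheme satisfy
$$e\le\varepsilon N,\qquad \sum_j\beta_j\le\Big(\frac{n-1}{L}+\varepsilon\Big)N.$$
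Average the cut-set inequality over the $L$-subsets of the $n-2\ge L$ helpers other than $j$. This gives $\sum_{i\ne j}\beta_i\ge(n-2)(N-e)/L$. Hence $\beta_j\le N/L+O(\varepsilon N)$, and Lemma 3 gives $\gamma=O(\varepsilon)$.

*Step 2: $g_2=O(\gamma)$.* Let $K$ be $\Delta$-balanced, and take $B=\prod_jB_j$ as in (9). By (10),
$$\log|B_j|=\tau N+O(\Delta),\qquad |B\bmod\mathcal C_1|\le2^{O(\Delta)}|B\bmod\mathcal C|.$$
A random choice of translates shows that at most $(N+1)|G|/|B_j|$ translates of $B_j$ cover $G$. Helper $j$ names one that contains $c_j$, using $N/L+O(\Delta)$ bits.

Two codewords with the same messages differ at node 1 by an element of
$$\mathcal E=\{c_1: c\in\mathcal C\cap(B-B)\}.$$
This set is in bijection with the fibre over zero of $(B-B)\bmod\mathcal C_1$ under reduction modulo $\mathcal C$. Two applications of (8) give
$$|\mathcal E|\,|B\bmod\mathcal C|\le|(B+B-B)\bmod\mathcal C_1|\le\frac{|B+B-B-B|}{|B|}\,|B\bmod\mathcal C_1|.$$
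By (T4), $|\mathcal E|\le2^{O(\Delta)}$.

Let $s=\lceil\log_q|\mathcal E|\rceil$. By a union bound, some linear map $\phi:G\to\mathbb F_q^s$ is nonzero on all of $\mathcal E\setminus\{0\}$. By the MDS property, $c_1=\sum_{j=2}^{k+1}Q_jc_j$ for some matrices $Q_j$. These $k$ helpers also send $\phi(Q_jc_j)$, at a total cost of $O(\Delta)$ bits. The newcomer then knows $\phi(c_1)$, so the messages determine $c_1$ for every file. The overhead is $\frac{n-1}{L}+O(\Delta/N)$.

*Step 3: a duality identity.* Let $S=(S_2,\dots,S_n)$ have independent $G$-valued components. Put $X_l=S_{k+l}$, define $Z_u$ by (3), and write $T=(S_u+Z_u)_{u=2}^k$. By (1),
$$S\cdot c=Z_1\cdot c_1+\sum_{u=2}^k(S_u+Z_u)\cdot c_u .$$
So $S\bmod\mathcal C^\perp$ carries the same information as $(Z_1,T)$, and $S\bmod\mathcal C_1^\perp$ the same as $T$.

Suppose that $S=K^*$ or $K=S^*$ in Lemma 4, applied with parameter $O(\Delta)$. Subtract the two instances of (7) that involve $\mathcal C$ and $\mathcal C_1$, and use (10). In either case,
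$$H(c_1\,|\,c+K)=N-H(Z_1|T)+O(\Delta). \tag{17}$$

*Step 4: $g_3=O(\gamma)$.* Let $K$ be $\Delta$-balanced and $S=K^*$. Each $S_j$ has entropy $N/L+O(\Delta)$. By (17), $H(Z_1)\ge H(Z_1|T)\ge N-O(\Delta)$. For $u\ge2$,
$$H(Z_u)\le H(S_u+Z_u)=H(Z_1,S_u+Z_u)-H(Z_1|S_u+Z_u)\le\frac{(L+1)N}{L}-N+O(\Delta).$$
Here the joint entropy is bounded by that of $S_u,X_1,\dots,X_L$. These inputs give $\eta\ge\tau-O(\Delta/N)$.

*Step 5: $\gamma=O(g_3)$.* Suppose that independent inputs have $H(Z_1)-h\ge\tau N-\Delta$, where $h=\max_{u\ge2}H(Z_u)$. Since $H(Z_1)\le N$, we have $h\le N/L+\Delta$. Also $H(X_l)\le h$, and so $H(Z_1)\le H(X_l)+(L-1)h$. It follows that
$$\frac NL-(L-1)\Delta\le H(X_l)\le h,\qquad H(Z_1)\ge N-L\Delta .$$
For $l\ne l'$ and $u\ge2$, we have $H(\mathbf A_u^{(l)}X_l+\mathbf A_u^{(l')}X_{l'})\le h$. Hence $d(\mathbf A_u^{(l)}X_l;-\mathbf A_u^{(l')}X_{l'})\le L\Delta$. The triangle inequality gives $d(X_l;X_l)\le2L\Delta$.

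Put $S_{k+l}=X_l$. For $2\le u\le k$, let $S_u$ be a fresh independent copy of $\mathbf A_u^{(1)}X_1$. By (T2),
$$H(S_u+Z_u)\le H(Z_u)+H(S_u+\mathbf A_u^{(2)}X_2)-H(X_2)\le2h-H(X_2).$$
Therefore
$$H(Z_1|T)\ge H(Z_1)-I(X;T)\ge H(Z_1)-\sum_{u=2}^k\big[H(S_u+Z_u)-H(S_u)\big]\ge N-O(\Delta).$$
By Lemma 4 and (17), $K=S^*$ is $O(\Delta)$-balanced.

*Step 6: $g_4=O(\gamma)$ and $\gamma=O(g_4)$.* If $K$ is $\Delta$-balanced, then $W=c+K$ has $e\le\Delta$ and $\beta_j=N-H(K_j)\le N/L+\Delta$. By the first claim of Lemma 3, the bracket in (6) is at least $\tau N-O(\Delta)$.

Conversely, suppose that the bracket is at least $\tau N-\Delta$ for some noise. By (12), $e\le\Delta/\tau\le2\Delta$ and $\max_j\beta_j\le N/L+\Delta$. The second claim of Lemma 3 gives an $O(\Delta)$-balanced noise.

Since $g_1\le g_2$, all four gaps are within a fixed power of $n$ of $\gamma$. $\square$

**Proof of Theorem 2**: In this proof, implied constants may depend on $\omega$ and the matrices, but not on $t$ or $\mathfrak p$. Let $\nu$ be the degree of $\omega$, and put
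$$\mathcal B(R)=\Big\{\sum_{i=0}^{\nu-1}b_i\omega^i: b_i\in\mathbb Z,\ |b_i|\le R\Big\}.$$

*Step 1: a common alphabet.* Take $R=q^{1/\nu}$ and $\lambda=q/\max_{b\in\mathcal B(R)}|b|$, so that $\lambda=\Theta(R^{\nu-1})$. For $a>0$, a nonzero $b\in\mathcal B(aR)$ has all its conjugates $O(aR)$. Its norm is a nonzero integer, and is divisible by $q$ if $b\in\mathfrak p$.

Thus $|\lambda b|=\Omega(1)$ for each fixed $a$, and $b\notin\mathfrak p$ when $a$ is a small enough constant. By splitting into $O(1)$ small boxes, we see that both
$$b\mapsto b\bmod\mathfrak p\qquad\text{and}\qquad b\mapsto\lfloor\lambda b\rfloor$$
are $O(1)$-to-one on $\mathcal B(aR)$, for every fixed $a$.

In particular, $\mathcal B(R/2)\bmod\mathfrak p$ has $\Omega(q)$ elements, and $\lambda\mathcal B(R/2)+[-1,1]$ has measure $\Omega(q)$. Take maximal families of disjoint translates of these sets, with shifts in $\mathbb F_q$ and in $[0,q]$, respectively. Each family has $O(1)$ members. By maximality, every $\bar x\in\mathbb F_q$ and every $x\in\mathbb R$ can be written as
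$$\bar x=\bar s+(b\bmod\mathfrak p),\qquad x=q\lfloor x/q\rfloor+s+\lambda b+\rho. \tag{18}$$
In each case $b\in\mathcal B(R)$. The shifts $\bar s$ and $s$ take $O(1)$ values, and $|\rho|\le2$.

*Step 2: converting inputs.* Write $\xi\approx\zeta$ if $H(\xi|\zeta)+H(\zeta|\xi)=O(t)$. Apply (18) to each coordinate of the inputs over $t$ uses. The shifts have entropy $O(t)$. For a real input of power at most $q^2$, the integer vector $\lfloor x/q\rfloor$ also has entropy $O(t)$, since its mean square per coordinate is bounded.

Let $\Lambda$ be the matrix from all inputs to any one terminal. The coordinates of $\Lambda b$ lie in $\mathcal B(aR)$ for a fixed integer $a\ge1$. Step 1 therefore gives, in the respective cases,
$$\Lambda\bar x\approx\Lambda b,\qquad \lfloor\Lambda x\rfloor\approx\Lambda b.$$
The same relations hold if we start from $b$ and put $\bar x=b\bmod\mathfrak p$ or $x=\lambda b$. The latter input has power at most $q^2$. By passing through $b$, each user can separately convert a real input to a finite-field input, or the reverse, so that $\lfloor\Lambda x\rfloor\approx\Lambda\bar x$ at every terminal.

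Let $\xi=\Lambda x$, and let $z$ be the Gaussian noise. The integer vector $\lfloor\xi+z\rfloor-\lfloor\xi\rfloor$ has bounded mean square per coordinate, so $H(\lfloor\xi\rfloor\,|\,\xi+z)=O(t)$. The Gaussian capacity bound gives $I(\xi;\xi+z\,|\,\lfloor\xi\rfloor)=O(t)$. Hence, whenever $z$ is independent of the inputs and $U$ jointly,
$$I(U;\Lambda x+z)=I(U;\Lambda\bar x)+O(t). \tag{19}$$

*Step 3: comparing the values.* Taking $U$ to be the inputs in (19) gives
$$\eta(q^2)=\eta(\mathfrak p)+O(1/\log q).$$
For the syndrome channel, take $U=M$ and convert the inputs of any Gaussian code. Fano's inequality, secrecy, (19) and (11) give $\sigma(q^2)\le\sigma(\mathfrak p)+O(1/\log q)$.

For the reverse inequality, convert the inputs $(D,K)$ from the achievability proof of Lemma 2, and take $U=D$. Give the eavesdroppers their noiseless outputs $\lambda\Lambda b$. Let the receiver round its output and clip it to a bounded box containing all noiseless outputs. By the estimates of Step 2, the mutual informations are still within $O(t)$ of their finite-field values. All alphabets are now finite, so [13] applies. We conclude that
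$$\sigma(q^2)=\sigma(\mathfrak p)+O(1/\log q).$$

*Step 4: existence of the limits.* Consider either of the objectives
$$H(Z_1)-\max_{u\ge2}H(Z_u),\qquad \min_{j\ge2}H(\Pi_jK)-H(\Pi_1K).$$
Let $\Phi(R)$ be its supremum per channel use, for independent inputs with coordinates in $\mathcal B(R)$ and noiseless outputs in $\mathcal O$. The function $\Phi$ is nonnegative, nondecreasing and $O(\log R)$. By Step 2, $\eta(\mathfrak p)$ or $\sigma(\mathfrak p)-L$, respectively, equals
$$\frac{\Phi(q^{1/\nu})}{m\log q}+O(1/\log q).$$

For an integer $R\ge1$, put $R'=2aR+1$. From independent copies $b^{(0)},\dots,b^{(s-1)}$ of an input, form $\sum_i(R')^ib^{(i)}$. Its coordinates lie in $\mathcal B((R')^s)$. By uniqueness of balanced base-$R'$ expansions, each of its outputs determines the $s$ separate outputs. Thus $\Phi((R')^s)\ge s\Phi(R)$, and
$$\liminf_{x\to\infty}\frac{\Phi(x)}{\log x}\ge\frac{\Phi(R)}{\log(2aR+1)}\qquad\text{for every integer }R\ge1.$$
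So $\Phi(R)/\log R$ converges, and both finite-field limits exist.

By the prime ideal theorem, the ratios of consecutive available field sizes tend to one. Since $\eta(P)\log P$ and $\sigma(P)\log P$ are nondecreasing, Step 3 gives the same limits over all $P$. The final inequalities follow from Theorem 1, whose constant does not depend on the field. $\square$

**Proof of Theorem 3**: By [15, Theorem 1.3], every variable $X$ in a finite vector space over $\mathbb F_p$ has a subspace $V$ with $d(X;U_V)\le C_0p^3d(X;X)$, where $C_0$ is absolute. Apply this to each component of a $\Delta$-balanced noise, obtaining subspaces $V_2,\dots,V_n$. By (T1) and (10), the noise $(U_{V_j})_j$ is $O(p^3\Delta)$-balanced.

Repeat Step 2 of the proof of Theorem 1 with $B_j=V_j$, letting helper $j$ send $c_j\bmod V_j$. All messages are then $\mathbb F_p$-linear, so $\delta_{\rm lin}-\frac{n-1}{L}=O(p^3\gamma)$.

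Next, let $V_j^*$ be the annihilator of $V_j$ under $\chi$. It is an $\mathbb F_p$-subspace of size $|G|/|V_j|$. With $B=\prod_jV_j$ and $B^*=\prod_jV_j^*$, every $\mathbb F_q$-subspace $V$ of $G^{n-1}$ satisfies
$$|B^*\bmod V^\perp|=\frac{|B+V|}{|B|}.$$
So the variables $U_{V_j^*}$ satisfy the conclusions of Lemma 4 with no error. Step 4 of the proof of Theorem 1 now gives $\tau-\eta_{\rm lin}=O(p^3\gamma)$. Since $\gamma=O(g_a)$ for every $a$, the theorem follows. $\square$
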